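# DIMENSION-FREE ERROR UNDER DATA POISONING FROM TWO LOSS EVALUATIONS PER SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A two-point zeroth-order (ZO) optimizer extracts one finite difference from each sample, whereas the filters of high-dimensional robust statistics inspect whole gradients. We show that one finite difference is enough if the squared differences are used to learn the perturbation covariance. Suppose that all sample losses are smooth, that the data are drawn independently from a distribution within total variation $\alpha\le1/3$ of the clean one, and that the clean gradient covariance has known bounds $\sigma^2$ on its operator norm and $\tau^2$ on its trace. Our optimizer evaluates each sample twice, stores polylogarithmically many vectors, and reaches any clean gradient norm $\gamma\ge C\sigma\sqrt\alpha$. This threshold is optimal up to the constant. Up to logarithmic factors, the number of forward passes matches the clean-data bound of ZO-SGD for batch sizes up to $\sigma\tau/\gamma^2$. A variant with three evaluations per sample matches it for all batch sizes. In contrast, every method that takes differences of each sample along one isotropic or diagonally rescaled Gaussian direction has worst-case error $\Omega(\alpha\tau/\log N)$ after $N$ samples. For mean estimation with $\tau=\sigma\sqrt d$, optimal accuracy therefore takes $\exp(\Omega(\sqrt{\alpha d}))$ samples with diagonal adaptation and $\widetilde O(d^2/\alpha)$ with ours.

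## 1 INTRODUCTION

Second moments of per-sample gradients have two established uses. Adaptive optimizers use them to rescale updates. Robust estimators use them to detect corrupted data, because a small set of samples can move the mean far only by creating a direction of large variance (Diakonikolas et al., 2016; Lai et al., 2016). The second use has a strong guarantee. If a fraction $\alpha$ of the data is poisoned and the clean gradient variance is at most $\sigma^2$ in every direction, first-order methods reach gradient norm $O(\sigma\sqrt\alpha)$ in any dimension (Diakonikolas et al., 2019).

ZO optimizers such as MeZO (Malladi et al., 2023) never form per-sample gradients. Anonymous (2026) observed that the two forward passes of a ZO step nevertheless yield a finite difference for every sample. Their method, SWIZO, uses the squares of these differences to rescale the perturbation diagonally. Its analysis treats the rescaling as an arbitrary bounded matrix, so it does not explain what the sample-wise information contributes. This raises the question of what sample-wise second moments can provably achieve without additional evaluations.

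We show that they give dimension-free robustness to poisoning. The obstacle is that a filter needs some projections of a sample to decide its weight and further projections to use it, while a two-point method sees only one. We let the perturbation covariance do the filtering. Averaging a suitable function of the squared difference over a direction $v\sim\mathcal N(0,M)$ gives a gradient $x$ a weight of about $1/(1+x^\top Mx)$, although this weight is never observed. We *enlarge* $M$ along directions of large weighted second moment until none remain. The clean gradient is such a direction, so the learned part of the perturbation ends up at a constant angle to it.

Our contributions, for smooth losses and independent samples from a fixed poisoned distribution, are the following.

- We give a two-point optimizer with the optimal error $O(\sigma\sqrt\alpha)$ and $\widetilde O(d)$ optimizer state. For batch sizes $B\le\sigma\tau/\gamma^2$, it has the clean-data forward-pass bound of ZO-SGD up to logarithms. A three-point variant removes the restriction on $B$ (Theorems 1 and 2).
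- We prove that diagonal adaptation cannot do this with polynomially many samples, whatever update rule it uses. We also prove a polynomial separation between sample-wise and batch-averaged losses (Theorem 3).
- We develop two tools. One is an analysis of a nonlinear power iteration in which saturation implies progress of the filter. The other makes ZO estimation noise nearly Gaussian in total variation at polylogarithmic overhead.

## 2 RELATED WORK

**Zeroth-order optimization.** On clean data, the analysis of Ghadimi & Lan (2013), applied to batches of size $B$, gives gradient norm $\gamma$ in
$$O\!\left(\frac{dL\Delta}{\gamma^2}\Big(1+\frac{\tau^2}{B\gamma^2}\Big)\right)\tag{1}$$
forward passes. Here $L$ is the smoothness and $\Delta$ the initial gap. Lower bounds in related models appear in Duchi et al. (2015), Zhang et al. (2026) and Xia & Yuan (2026).

**Adaptive zeroth-order optimization.** R-AdaZO (Shu et al., 2025) adapts the update. HiZOO (Zhao et al., 2025) and SWIZO also rescale the perturbation diagonally, and LOREN (Seung et al., 2026) learns a low-rank perturbation geometry. Dbouk et al. (2026) find that Adam-style ZO second moments carry little coordinate-wise information in high dimension. These works concern clean data.

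**Robust zeroth-order optimization.** Choromanski et al. (2019) recover gradients from corrupted evaluations by robust regression. Egger et al. (2025) aggregate finite differences robustly across Byzantine workers, and Gollapudi et al. (2026) study per-sample clipping. To our knowledge, no earlier two-point method has a poisoning error governed by the operator norm of the gradient covariance.

**High-dimensional robust statistics.** Robust mean estimators yield robust gradient methods (Diakonikolas et al., 2019; Prasad et al., 2020). They apply to ZO optimization if one spends $d+1$ evaluations on each sample to reconstruct its gradient. The closest work is the streaming filter of Diakonikolas et al. (2022b), which uses $\widetilde O(d)$ memory and observes whole samples.

We borrow several ideas. The trace-power potential comes from Diakonikolas et al. (2022a;b). Extracting descent directions from a semidefinite problem follows Cheng et al. (2019) and Cherapanamjeri et al. (2019), the latter working with group means. Our weights resemble those of Maronna (1976). Huang et al. (2021) use noisy power iterations with bandit feedback, and our coupling of two trajectories is modeled on Jin et al. (2017).

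## 3 METHODS

Let $\mathcal L(\theta;\xi)$ be the loss of sample $\xi$ at $\theta\in\mathbb R^d$. The objective is $\mathcal L(\theta)=\mathbb E_{\xi\sim P_0}\mathcal L(\theta;\xi)$, where $P_0$ is the clean distribution. A *forward pass* evaluates one point on at most $B$ samples and returns their individual losses.

**Assumption 1 (Poisoning).** Samples are drawn independently from a distribution $P$ with $d_{\rm TV}(P,P_0)\le\alpha\le1/3$.

**Assumption 2 (Smoothness).** The objective is $L$-smooth and $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$. Every sample loss, clean or poisoned, is $\bar L$-smooth.

**Assumption 3 (Clean gradients).** For every $\theta$ and $\xi\sim P_0$, the vector $\nabla\mathcal L(\theta;\xi)$ has mean $\nabla\mathcal L(\theta)$. Its covariance has operator norm at most $\sigma^2$ and trace at most $\tau^2$, where $0<\sigma\le\tau\le\sigma\sqrt d$.

These bounds are known to the method. Poisoned gradients may be arbitrarily large, and $\bar L$ affects only the perturbation scale $\epsilon$. We seek $\|\nabla\mathcal L(\theta)\|\le\gamma$. We assume $\gamma\le\sqrt{2L\Delta}$, since otherwise $\theta_0$ qualifies.

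Fix a large absolute constant $C_1$, and then a sufficiently large constant $C_0$. Set
$$\ell=\Big\lceil C_0\log\frac{4dL\Delta}{\gamma^2}\Big\rceil,\qquad \beta=\frac1\ell,\qquad \gamma_0=\frac\gamma{C_1},$$
$$b=\Big\lceil\frac{\sigma^2}{\gamma_0^2}\Big\rceil,\qquad n=\max\Big\{1,\Big\lfloor\frac Bb\Big\rfloor\Big\},\qquad r=C_1+\frac{\tau^2}{b\gamma_0^2}.$$
The notation $\widetilde O$ hides absolute constants and powers of $\ell$. Unmarked matrix norms are operator norms.

The two variants are indexed by $m\in\{1,2\}$. Variant $m$ evaluates each sample at no more than $m+1$ points.

### 3.1 Estimation of a weighted second moment

We divide fresh samples into groups of size $b$. For a group $\mathcal G$ and a direction $v$, define
$$\delta(v)=\frac1{b\gamma_0}\sum_{\xi\in\mathcal G}\frac{\mathcal L(\theta+\epsilon v;\xi)-\mathcal L(\theta-\epsilon v;\xi)}{2\epsilon},\qquad X=\frac1{b\gamma_0}\sum_{\xi\in\mathcal G}\nabla\mathcal L(\theta;\xi).$$
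When $m=2$ we use one-sided differences, so that two directions share the evaluation at $\theta$. In both cases
$$|\delta(v)-\langle v,X\rangle|\le\bar L\epsilon\|v\|^2/\gamma_0.\tag{2}$$

The state is a matrix $V$ with few columns. It represents the perturbation covariance $M=I/r+VV^\top$. Define
$$w(q)=(1+q)^{-1-\beta},\qquad G(M)=\mathbb E\big[w(X^\top MX)XX^\top\big],\qquad g(u)=G(M+uu^\top)u,$$
where the expectation is over the poisoned data. Enlarging $M$ decreases $G(M)$ in the semidefinite order, and $\|G(M)\|\le r$ always holds.

We estimate $g(u)$ through a bounded function of the squared differences,
$$\phi(t)=\mathbb E\,e^{-Y\|t\|^2/2},\qquad t\in\mathbb R^m,\quad Y\sim{\rm Beta}(\beta,\,m/2-\beta).$$
A *probe* draws independent standard Gaussians $z\in\mathbb R^d$, $a\in\mathbb R$ and $\omega$, and forms
$$v_\pm=V\omega+au\pm z/\sqrt r.$$
If $m=2$, it also draws an independent $v'\sim\mathcal N(0,M+uu^\top)$. For each sign it takes $n$ fresh groups. Group $i$ gives $\delta_{\pm,i}=\delta(v_\pm)$ if $m=1$, and $\delta_{\pm,i}=(\delta(v_\pm),\delta(v'))$ if $m=2$. The probe returns $z$ and
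$$R=\frac an\sum_{i=1}^n\big(\phi(\delta_{-,i})-\phi(\delta_{+,i})\big).\tag{3}$$
With exact directional derivatives, $\mathbb E[Rz]$ is a known multiple of $g(u)$. The variance of $R$ is controlled by $\|G(M)\|$, the quantity that the method is reducing (Lemma 2).

### 3.2 Noise equalization

The map $g$ is nonlinear because $u$ is itself part of the perturbation. We analyze it by coupling two runs, which requires estimation noise whose law does not depend on $u$.

Given an upper bound $\lambda$ on $\|G(M)\|$, set
$$\nu^2=\frac1n+\ell^2\Big(\frac\lambda r\Big)^{m/2},\qquad N=\Big\lceil\frac{m^2\ell^{23}dr\nu^2}{\lambda}\Big\rceil,\qquad S=\ell^8\sqrt N.$$
Run $N$ independent probes $(R_j,z_j)$. Round each response to $K_j=\lfloor R_j/\nu+U_j\rfloor$, with independent $U_j$ uniform on $[0,1]$. With a fresh $z_0\sim\mathcal N(0,I)$, put
$$Z=\sum_{j=1}^NK_jz_j+\Big(S^2-\sum_{j=1}^NK_j^2\Big)_+^{1/2}z_0,\qquad \widehat g(u)=\frac{m\ell\nu\sqrt r}{4N}\,Z.\tag{4}$$
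The second term tops up the noise to a fixed level. Both sums can be accumulated online.

### 3.3 Overall training procedure

**Algorithm 1** Robust ZO optimization

*Procedure* DIRECTION$(\theta)$:

1. Let $V$ have no columns.
2. For $\lambda=2^{\lceil\log_2r\rceil},\dots,4,2,1$, perform $\ell^5$ rounds of the following.
   - Set $u\leftarrow0$ and draw $J$ uniformly from $\{1,\dots,\ell\}$.
   - Repeat $J$ times: $u\leftarrow(4/\lambda)\,\widehat g(u)$.
   - Append $u$ to $V$ as a new column.
3. Return $V\omega/\|V\omega\|$ for a fresh standard Gaussian $\omega$.

*Main loop*, starting from $\theta=\theta_0$:

4. Call DIRECTION$(\theta)$ independently $\ell$ times. For each output $v$, compute the median $\widehat\delta$ of $\delta(v)$ over $\ell$ fresh groups.
5. Keep the pair $(v,\widehat\delta)$ with the largest $|\widehat\delta|$.
6. If $|\widehat\delta|<20$, return $\theta$. Otherwise set $\theta\leftarrow\theta-(\gamma_0\widehat\delta/L)v$ and go to step 4.

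The matrix $V$ has at most $\ell^6$ columns, so the optimizer state consists of $\widetilde O(d)$ numbers.

### 3.4 Convergence analysis

Both theorems below use Assumptions 1–3 and require
$$\gamma\ge\sqrt6\,C_1\sigma\sqrt\alpha,\qquad 0<\epsilon\le\frac{\gamma}{\bar L(d\ell)^{C_2}},\tag{5}$$
where $C_2$ is a sufficiently large absolute constant. Define
$$\mathcal C_1=d\Big(\frac{\tau^2}{B\gamma^2}+\frac\tau\sigma\Big),\qquad \mathcal C_2=d\Big(\frac{\tau^2}{B\gamma^2}+1\Big).$$

**Theorem 1.** *DIRECTION uses $\widetilde O(\mathcal C_m)$ forward passes. If $\gamma\le\|\nabla\mathcal L(\theta)\|\le\sqrt{2L\Delta}$, then with probability at least $1/2$ its output satisfies*
$$|\langle v,\nabla\mathcal L(\theta)\rangle|\ge10^{-5}\,\|\nabla\mathcal L(\theta)\|.$$

The proof is in Appendix A.

**Theorem 2.** *With probability at least $0.9$, Algorithm 1 returns a point with $\|\nabla\mathcal L(\theta)\|\le\gamma$ after*
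$$\widetilde O\big(\mathcal C_m\,L\Delta/\gamma^2\big)$$
*forward passes. If $\|\nabla\mathcal L\|^2\ge(2L/\kappa)(\mathcal L-\inf\mathcal L)$ everywhere for some $\kappa\ge1$, the same holds with $\widetilde O(\kappa\,\mathcal C_m)$ passes.*

The proof is in Appendix B. Up to logarithms, the first bound agrees with (1) for the two-point variant when $B\le\sigma\tau/\gamma^2$, and for the three-point variant at every $B$.

## 4 RESULTS ON OPTIMALITY

We compare methods on the mean-estimation losses
$$\mathcal L(\theta;x)=\tfrac12\|\theta-x\|^2,\qquad\theta_0=0,\tag{6}$$
for which $L=\bar L=\kappa=1$. A finite difference along $v$ reveals exactly $\langle v,x\rangle$.

**Accuracy.** The threshold in (5) is optimal up to its constant, by a standard example. Take a point mass at $0$, and a second distribution that moves mass $\alpha$ to $\sigma e_1/\sqrt\alpha$. Both are admissible clean distributions when all observed samples equal $0$, and their means are $\sigma\sqrt\alpha$ apart.

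**Cost.** Call a method *sign-symmetric* if each sample is evaluated along a single line, and the law of each new direction given the past is invariant under sign changes of coordinates. This includes every perturbation $A_tz_t$ with an adaptive diagonal $A_t$ and a fresh Gaussian $z_t$. It therefore covers MeZO, R-AdaZO, HiZOO and both SWIZO variants on fresh batches, combined with any clipping or aggregation rule.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $0<\alpha\le1/3$, and consider a randomized method that makes at most $T$ forward passes and uses the losses only through finite differences. In each case below, there is an instance (6) satisfying Assumptions 1–3 with $\Delta=\tau^2+500\gamma^2$ on which the output $\widehat\theta$ obeys the stated inequality with probability at least $1/3$.*

*(a) If the method is sign-symmetric, then $\|\nabla\mathcal L(\widehat\theta)\|\ge c\,\alpha\tau/\log(2TB)$.*

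*(b) If the method sees only averages over disjoint batches of exactly $B$ samples, and $T\le(1-\alpha)^{-B}/4$, then $\|\nabla\mathcal L(\widehat\theta)\|>\gamma$.*

*(c) If $T\le c\,\mathcal C_2$, then $\|\nabla\mathcal L(\widehat\theta)\|>\gamma$, even with clean data and unrestricted reuse of samples.*

The proof is in Appendix C. By part (c), the three-point variant is optimal on (6) up to logarithms, and so is the two-point variant when $B\le\sigma\tau/\gamma^2$.

By part (b), a method with averaged losses that succeeds with probability $0.9$ must have $B\le\log(4T)/\alpha$. Part (c) then gives $T\log(4T)\ge c\,d\alpha\tau^2/\gamma^2$. Table 1 collects the consequences.

**Table 1:** Cost of reaching $\gamma=\sqrt6C_1\sigma\sqrt\alpha$ on (6) with probability $0.9$, when $\tau=\sigma\sqrt d$ and each method uses its best batch size.

| Perturbations | Differences observed | Evaluations per sample | Cost |
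|---|---|---|---|
| Sign-symmetric | sample-wise | any number, on one line | $e^{\Omega(\sqrt{\alpha d})}$ samples |
| Arbitrary | batch averages | any | $\widetilde\Omega(d^2)$ passes |
| Algorithm 1, $m=1$ | sample-wise | 2 | $\widetilde O(d^{3/2})$ passes |
| Algorithm 1, $m=2$ | sample-wise | 3 | $\widetilde O(d)$ passes |
| Arbitrary, clean data | sample-wise | any | $\Omega(d)$ passes |

The two variants attain these bounds at $B=\lceil\sqrt d/\alpha\rceil$ and $B=\lceil d/\alpha\rceil$, respectively. Both then use $\widetilde O(d^2/\alpha)$ samples.

## 5 CONCLUSION

Under Assumptions 1–3, squared sample-wise differences contain enough information to reach the optimal poisoning error with two evaluations per sample. The information has to be fed back into the perturbation, and diagonal rescaling does not suffice at polynomial cost.

The results are theoretical. They assume exact arithmetic, and the constants and logarithmic factors, up to $\ell^{34}$, are far from practical. The model does not cover an adversary who forges loss values after seeing the perturbation. We also do not know whether the term $d\tau/\sigma$ is necessary for two-point methods with very large batches.

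## A PROOF OF THEOREM 1

Below, $C$ and $c$ denote absolute constants. Put $\mu=\nabla\mathcal L(\theta)/\gamma_0$. We have $r\le C_1+d$ and $\log(2d)\le\ell/C_0$. For large $C_0$, the number $\ell$ therefore exceeds any required constant, and
$$d,\ r,\ \|\mu\|\le e^\ell,\qquad\lceil\log_2r\rceil+1\le\ell,\qquad2^\ell>16\sqrt{2d\ell^5}.\tag{7}$$

Either $b=1$ or $b\le2\sigma^2/\gamma_0^2$, so Assumption 1 and (5) give $b\alpha\le1/3$. This yields the only fact about the data that we use.

**(D)** The law of $X$ is within total variation $1/3$ of a law with mean $\mu$, covariance at most $I$, and covariance trace at most $r$.

*Proof of Theorem 1.* **Cost.** The procedure computes at most $\ell^7$ estimates (4). Each uses $N\le C\ell^{25}d(r/n+r^{1-m/2})$ probes, and each probe takes $2(m+1)\lceil nb/B\rceil$ passes. Treating $b\le B$ and $b>B$ separately gives
$$O\big(\ell^{32}d\,(rb/B+r^{1-m/2})\big)$$
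passes. Since $rb\le C(1+\tau^2/\gamma^2)$ and $r\le C\tau^2/\sigma^2$, this is $\widetilde O(\mathcal C_m)$.

**An ideal run.** Replace each update of $u$ by
$$u\leftarrow\frac4\lambda g(u)+s\zeta,\qquad\zeta\sim\mathcal N(0,I),\qquad s=\frac{m\ell^9\nu\sqrt r}{\lambda\sqrt N}.\tag{8}$$
The choice of $N$ gives
$$\frac1{2\lambda d\ell^5}\le s^2\le\frac1{\lambda d\ell^5}.\tag{9}$$
The first level starts with $\|G(M)\|\le r\le\lambda$. By Lemma 5, with probability at least $1-1/\ell$ every level ends with $\|G(M)\|\le\lambda/2$. The same lemma bounds the expectation of $\|V\|_F^2$ restricted to this event by $\sum_\lambda70/\lambda\le140$. With probability at least $0.9-1/\ell$, the final state therefore satisfies
$$\|G(M)\|\le\tfrac12,\qquad\|V\|_F^2\le1400.\tag{10}$$

**The actual run.** Consider an update from a state with $\|G(M)\|\le\lambda$. With exact directional derivatives, Lemma 3 couples it to (8) except with probability $C\ell^{-15/2}$.

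The function $\phi$ is $1$-Lipschitz. By (2), using finite differences changes $R$ by at most $C(\bar L\epsilon/\gamma_0)\operatorname{tr}(M+uu^\top)$ in expected absolute value. A change of size $t$ alters the rounded value $K$ with probability at most $t/\nu$. Hence finite differences alter (4) with probability at most
$$CN\bar L\epsilon\operatorname{tr}(M+uu^\top)/(\gamma_0\nu).\tag{11}$$

We always have $u^\top G(M+uu^\top)u\le1$, and thus $\|g(u)\|^2\le r$. Every ideal iterate therefore has $\mathbb E\|u\|^2\le16r+1$. It follows that $N$, $1/\nu$ and the expected trace in (11) are all at most $(d\ell)^C$. For large $C_2$, the expectation of (11) in the ideal run is at most $\ell^{-8}$.

Couple the two runs update by update. Over at most $\ell^7$ updates, the probability that they separate before an ideal level fails is $O(\ell^{-1/2})$. The actual run therefore satisfies (10) with probability at least $0.8$.

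**Alignment.** Fix a state satisfying (10), and let $y=\mu/\|\mu\|$. Under the clean law in (D),
$$\mathbb E(X-\mu)^\top M(X-\mu)\le1401,\qquad\mathbb E\langle X-\mu,y\rangle^2\le1.$$
By Markov's inequality, the event
$$(X-\mu)^\top M(X-\mu)\le9\cdot1401,\qquad|\langle X-\mu,y\rangle|\le3$$
has probability at least $7/9-1/3=4/9$ under the poisoned law. On this event $\langle X,y\rangle\ge\|\mu\|/2$, because $\|\mu\|\ge C_1$. Thus
$$\tfrac12\ge y^\top G(M)y\ge\tfrac19\|\mu\|^2\big(2\mu^\top M\mu+26000\big)^{-1-\beta}.$$
By (7), $\|\mu\|^{2\beta}\le e^2$. Rearranging gives $2\mu^\top M\mu+26000\ge2\|\mu\|^2/(9e^2)$. Since $r,\|\mu\|\ge C_1$, a large $C_1$ ensures
$$\|V^\top\mu\|^2=\mu^\top M\mu-\|\mu\|^2/r\ge\|\mu\|^2/100.$$
With probability at least $0.8$ over $\omega$, we have both $|\langle V\omega,\mu\rangle|\ge\|V^\top\mu\|/10$ and $\|V\omega\|\le120$. Then $|\langle v,\mu\rangle|\ge\|\mu\|/12000$. The overall probability is at least $0.64$. □

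For the first two lemmas, write $[t]=(1+\|t\|^2)^{1/2}$.

**Lemma 1.** *For $\zeta\sim\mathcal N(0,I_m)$ and $q\ge0$, we have $\mathbb E\phi(\sqrt q\zeta)=(1+q)^{-\beta}$. Moreover, if $\|t\|\le\|t'\|$, then*
$$|\phi(t)-\phi(t')|\le C[t]^{-2\beta}\min\{1,\|t-t'\|/[t]\}.\tag{12}$$

*Proof.* The Gamma integral gives
$$\mathbb E\|t+\zeta\|^{-2\beta}=\frac1{\Gamma(\beta)}\int_0^\infty x^{\beta-1}(1+2x)^{-m/2}e^{-x\|t\|^2/(1+2x)}\,dx.$$
Substituting $y=2x/(1+2x)$ shows that this is proportional to $\phi(t)$. Hence $\phi(t)=\mathbb E\|t+\zeta\|^{-2\beta}/\mathbb E\|\zeta\|^{-2\beta}$. The first claim follows because variances of independent Gaussians add.

The normalizing constant of the Beta law is at least $1/\beta$, so its density on $(0,1/2]$ is at most $2\beta y^{\beta-1}$. For $k\in\{0,1\}$, this gives
$$\mathbb E\big[Y^ke^{-Y\|t\|^2/2}\big]\le\min\big\{1,\ 2(\|t\|^2/2)^{-\beta-k}+e^{-\|t\|^2/4}\big\}.$$
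Thus $\phi(t)\le C[t]^{-2\beta}$ and $\|\nabla\phi(t)\|\le C[t]^{-1-2\beta}$. Since $\phi$ is positive, radial and decreasing, (12) follows. □

**Lemma 2.** *Suppose $\|G(M)\|\le\lambda$ with $1\le\lambda\le2r$. With exact directional derivatives, for every $u$,*
$$\mathbb E[Rz]=\frac{4\beta}{m\sqrt r}\,g(u),\qquad\mathbb ER^2\le\nu^2.$$

*Proof.* Fix a value $x\ne0$ of $X$; the value $0$ contributes nothing to the conditional mean of $R$. Put
$$q=x^\top(M+uu^\top)x,\qquad\widehat x=x/\|x\|,\qquad\rho=\|x\|/\sqrt r.$$
Let $\delta_\pm(x)$ be the observations that this value produces. Each has law $\mathcal N(0,qI_m)$.

**Mean.** Gaussian integration by parts in $a$ and $z$ gives
$$\mathbb E[\phi(\delta_\pm(x))\,az]=\pm\,\mathbb E[\partial_1^2\phi(\sqrt q\zeta)]\,\langle u,x\rangle x/\sqrt r.$$
By radial symmetry, the heat equation and Lemma 1,
$$\mathbb E\,\partial_1^2\phi(\sqrt q\zeta)=\frac2m\frac{d}{dq}(1+q)^{-\beta}=-\frac{2\beta}mw(q).$$
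Averaging over $X$ proves the first claim.

**Second moment.** Let $D_x=a(\phi(\delta_-(x))-\phi(\delta_+(x)))$ and $\pi(x)=\mathbb ED_x^2$. Given the Gaussian draws, the groups are independent and $0\le\phi\le1$. Therefore
$$\mathbb ER^2\le1/n+\mathbb E(\mathbb E_XD_X)^2.$$
We first show that
$$\mathbb E(\mathbb E_XD_X)^2\le\big\|\mathbb E[\pi(X)\widehat X\widehat X^\top]\big\|.\tag{13}$$

Given $\chi=(a,\omega,v')$, the variable $D_x$ is an odd function of $\langle\widehat x,z\rangle$. Let $c_j(x,\chi)$, $j\ge1$, be its coefficients in the orthonormal Hermite basis. Then
$$\mathbb E[D_xD_{x'}]=\sum_{j\ge1}\mathbb E_\chi[c_j(x,\chi)c_j(x',\chi)]\langle\widehat x,\widehat x'\rangle^j=\langle\widehat x,\widehat x'\rangle\langle\Xi(x),\Xi(x')\rangle.$$
Here $\Xi(x)=(c_j(x,\cdot)\,\widehat x^{\otimes(j-1)})_{j\ge1}$ is a Hilbert-space vector with squared norm $\pi(x)$. Write its coordinates in an orthonormal basis as $\sqrt{\pi(x)}f_i(x)$, with $\sum_if_i(x)^2\le1$. By Cauchy–Schwarz, the left side of (13) equals
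$$\sum_i\big\|\mathbb E[f_i(X)\sqrt{\pi(X)}\widehat X]\big\|^2\le\sum_i\mathbb E[f_i(X)^2]\ \big\|\mathbb E[\pi(X)\widehat X\widehat X^\top]\big\|,$$
which proves (13).

Next we bound $\pi$. Let $p=m-5\beta\in(0,2)$. We have $\|\delta_+(x)-\delta_-(x)\|=2\rho|\langle\widehat x,z\rangle|$. Using (12) and $\min\{1,t\}^2\le t^p$,
$$D_x^2\le Ca^2\rho^p|\langle\widehat x,z\rangle|^p\sum_\pm[\delta_\pm(x)]^{-(m-\beta)}.$$
For either sign write $\delta_\pm(x)=\sqrt q\,\zeta$, so that $[\delta_\pm(x)]\ge\sqrt{1+q}\min\{1,\|\zeta\|\}$. Given $\zeta$, the variables $a$ and $\langle\widehat x,z\rangle$ are Gaussian, with variance at most $1$ and mean at most $\|\zeta\|$ in absolute value. Also, in dimension $m$,
$$\mathbb E\big[(1+\|\zeta\|)^4\min\{1,\|\zeta\|\}^{-(m-\beta)}\big]\le C/\beta.$$
Since $(1+\beta)p\le m-\beta$, we obtain
$$\pi(x)\le C\ell\rho^p(1+q)^{-(m-\beta)/2}\le C\ell\big(\rho^2w(x^\top Mx)\big)^{p/2}.$$

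For a unit vector $y$, we have $\langle\widehat x,y\rangle^2\le|\langle\widehat x,y\rangle|^p$. Jensen's inequality now gives
$$\mathbb E[\pi(X)\langle\widehat X,y\rangle^2]\le C\ell\big(y^\top G(M)y/r\big)^{p/2}\le C\ell(\lambda/r)^{m/2}r^{5\beta/2}.$$
By (7), this is at most $\ell^2(\lambda/r)^{m/2}$. □

**Lemma 3.** *Under the hypotheses of Lemma 2, the law of $(4/\lambda)\widehat g(u)$ is within total variation $C\ell^{-15/2}$ of the law of (8).*

*Proof.* We use the Shannon–Stam inequality (see Dembo et al., 1991). If $W_j$ are independent random vectors with finite second moments and finite differential entropies $h(W_j)$, and $\sum c_j^2=1$, then $h(\sum c_jW_j)\ge\sum c_j^2h(W_j)$. For centered vectors it is equivalent to
$${\rm KL}\Big(\sum c_jW_j\,\Big\|\,\mathcal N(0,I)\Big)\le\sum c_j^2\,{\rm KL}(W_j\,\|\,\mathcal N(0,I)).\tag{14}$$
We also use the identity
$${\rm KL}(W\,\|\,\mathcal N(x,I))={\rm KL}(W-\mathbb EW\,\|\,\mathcal N(0,I))+\tfrac12\|\mathbb EW-x\|^2.\tag{15}$$

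Consider one rounded probe $(K,z)$. Let $p_k=\mathbb P(K=k)$, $\bar z_k=\mathbb E[z\mid K=k]$ and $\psi=\mathbb E[Kz]=\mathbb E[Rz]/\nu$. Given $K=k$, the density of $z$ relative to $\mathcal N(0,I)$ is at most $1/p_k$. By (15), the centered conditional law has divergence at most
$$\log(1/p_k)-\tfrac12\|\bar z_k\|^2,$$
and in particular this quantity is nonnegative.

Condition on values $K_1,\dots,K_N$ with $\sum K_j^2\le S^2$. The vectors $z_j$ remain independent. By (14) and (15), the divergence of $Z/S$ from $\mathcal N(N\psi/S,I)$ is at most
$$\sum_j\frac{K_j^2}{S^2}\Big(\log\frac1{p_{K_j}}-\frac{\|\bar z_{K_j}\|^2}2\Big)+\frac1{2S^2}\Big\|\sum_jK_j\bar z_{K_j}-N\psi\Big\|^2.$$
This expression is nonnegative for all values of the $K_j$. The vectors $K_j\bar z_{K_j}$ are independent with mean $\psi$, so its expectation is at most $N\mathcal E/S^2$, where $\mathcal E=\mathbb E[K^2\log(1/p_K)]$.

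Lemma 2 gives $\mathbb EK^2\le2$. Since $|K|\le|a|/\nu+1$ and $\nu^2\ge1/r\ge e^{-\ell}$, we also have $\mathbb EK^4\le32e^{2\ell}$. Apply the inequality $p\log(1/p)\le tp+e^{-t}$ to $p_k$ with $t=4\log(1+|k|)$. This yields
$$\mathcal E\le4\,\mathbb E[K^2\log(1+|K|)]+2\le4\,\mathbb E[K^2(2\ell+e^{-2\ell}K^2)]+2\le C\ell.$$

Finally, $\mathbb P(\sum K_j^2>S^2)\le2\ell^{-16}$. By Pinsker's and Jensen's inequalities, $Z$ is within total variation $2\ell^{-16}+C\ell^{-15/2}$ of $\mathcal N(N\psi,S^2I)$. Rescaling and using Lemma 2 completes the proof. □

The next lemma handles the nonlinearity. A linear power iteration would blow up along each leading eigenvector. Our iteration has bounded drift, so it must saturate along each of them, and saturation lowers the weights.

**Lemma 4.** *Let $G=G(M)$ and $\Lambda=\|G\|\in[\lambda/2,\lambda]$. Let $u_0=0,u_1,u_2,\dots$ follow (8), and let $J$ be independent and uniform on $\{1,\dots,\ell\}$. Put $D(u)=G-G(M+uu^\top)\succeq0$. Every unit eigenvector $y$ of $G$ with eigenvalue at least $(1-\frac1{4\ell})\Lambda$ satisfies*
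$$\mathbb E\,y^\top D(u_J)y\ge\frac{\Lambda}{384\,\ell^2}.$$

*Proof.* For $q\ge0$, define $f_q(t)=t\,w(q+t^2)$. With $x=t^2/(1+q+t^2)$,
$$f_q'(t)=w(q+t^2)+2t^2w'(q+t^2)=w(q)(1-x)^{1+\beta}\big(1-2(1+\beta)x\big).$$
The last expression shows that $|f_q'(t)|\le w(q)$. Convexity of $w$ gives $t^2|w'(q+t^2)|\le w(q)-w(q+t^2)$, and hence
$$0\le w(q)-f_q'(t)\le3\big(w(q)-w(q+t^2)\big).$$

Now $g(u)=\mathbb E[f_{X^\top MX}(\langle u,X\rangle)X]$. Integrating along the segment from $u'$ to $u$ gives $g(u)-g(u')=A(u-u')$ for a symmetric matrix $A$ with
$$-G\preceq A\preceq G,\qquad0\preceq G-A\preceq3\big(D(u)+D(u')\big).\tag{16}$$
Here we used that $\langle\cdot,X\rangle^2$ is largest at an endpoint of the segment. We will also use
$$\|g(u)\|^2\le\lambda\,u^\top G(M+uu^\top)u\le\lambda.\tag{17}$$

Let $\zeta_j$ be the noise that produces $u_j$. Define a second trajectory $u_j'$ by reflecting $\zeta_1$ across $y^\perp$ and keeping all later noises. It has the same law as the first, and
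$$u_1-u_1'=2s\langle\zeta_1,y\rangle y,\qquad u_{j+1}-u_{j+1}'=\frac4\lambda A_j(u_j-u_j'),$$
where $A_j$ satisfies (16) for the pair $(u_j,u_j')$.

Put $Q_j=y^\top(D(u_j)+D(u_j'))y$ and $Q=\sum_{j=1}^\ell Q_j$. Since $0\preceq G-A_j\preceq2\Lambda I$, we have $\|(G-A_j)y\|^2\le6\Lambda Q_j$. The matrices $\bar A_j=A_j/\Lambda$ are contractions, so telescoping gives
$$\|\bar A_\ell\cdots\bar A_1y-y\|\le\sum_{j=1}^\ell\|\bar A_jy-y\|\le\frac14+\sqrt{6\ell Q/\Lambda}.$$

Suppose that $Q\le\Lambda/(96\ell)$ and $|\langle\zeta_1,y\rangle|\ge1/2$. The right side above is then at most $1/2$. Since $4\Lambda/\lambda\ge2$, (7) and (9) give
$$\|u_{\ell+1}-u_{\ell+1}'\|\ge2^{\ell-1}s>8/\sqrt\lambda.$$
But (17) bounds the same distance by $8/\sqrt\lambda$, a contradiction.

Thus $Q>\Lambda/(96\ell)$ whenever $|\langle\zeta_1,y\rangle|\ge1/2$, which happens with probability at least $1/2$. The claim follows from $\mathbb EQ=2\ell\,\mathbb E\,y^\top D(u_J)y$. □

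**Lemma 5.** *Suppose level $\lambda$ of the ideal run starts at $M$ with $\|G(M)\|\le\lambda$ and ends at $M^+$. Then*
$$\mathbb P\big(\|G(M^+)\|>\lambda/2\big)\le\ell^{-2},\qquad\mathbb E\operatorname{tr}(M^+-M)\le70/\lambda.$$

*Proof.* The matrix $G$ only decreases, so $\|G\|\le\lambda$ throughout the level.

**Norm.** Let $k=4\ell^2$. Consider a round that starts with $\|G\|>\lambda/2$ and ends with $G'\preceq G$. Let $(\lambda_i',e_i)$ be orthonormal eigenpairs of $G'$. Jensen's inequality gives
$$\operatorname{tr}(G^{k-1}G')=\sum_i\lambda_i'\,e_i^\top G^{k-1}e_i\ge\sum_i\lambda_i'(e_i^\top Ge_i)^{k-1}\ge\operatorname{tr}(G'^k).$$
The eigenvalues of $G$ below $(1-\frac1{4\ell})\|G\|$ contribute at most $de^{-\ell}\|G\|^k\le\|G\|^k$ to $\operatorname{tr}G^k$. The remaining ones therefore contribute at least half. Applying Lemma 4 to their eigenvectors gives
$$\mathbb E\operatorname{tr}G'^k\le\operatorname{tr}G^k-\mathbb E\operatorname{tr}\big(G^{k-1}D(u_J)\big)\le\Big(1-\frac1{768\ell^2}\Big)\operatorname{tr}G^k.$$
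If the norm exceeds $\lambda/2$ at the end of the level, it did so at the start of every round. Iterating over the $\ell^5$ rounds and using Markov's inequality bounds this probability by $d\,2^ke^{-\ell^3/768}\le\ell^{-2}$.

**Trace.** Let $\Psi(q)=\int_0^qw$ and $\Phi(M)=\mathbb E\Psi(X^\top MX)$. Consider a round starting at $M'$, and put $\Gamma(u)=\Phi(M'+uu^\top)-\Phi(M')$. Concavity of $\Psi$ and (17) give
$$\Gamma(u)\ge u^\top G(M'+uu^\top)u\ge\|g(u)\|^2/\lambda.$$
By (8) and (9), $\lambda\mathbb E\|u_{j+1}\|^2\le16\,\mathbb E\Gamma(u_j)+\ell^{-5}$. Average over $j=0,\dots,\ell-1$, using $\Gamma(u_0)=0\le\Gamma(u_\ell)$, to obtain
$$\lambda\mathbb E\|u_J\|^2\le16\,\mathbb E\Gamma(u_J)+\ell^{-5}.$$
Summing over the rounds, the finite number $x=\lambda\mathbb E\operatorname{tr}(M^+-M)$ satisfies
$$x\le16\,\mathbb E[\Phi(M^+)-\Phi(M)]+1.$$

Since $(1/w)'\ge1$, we have $w(q+t)\le(1/w(q)+t)^{-1}$. Integrating gives $\Psi(q+t)-\Psi(q)\le\log(1+w(q)t)$. By Jensen's inequality,
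$$\mathbb E[\Phi(M^+)-\Phi(M)]\le\log\big(1+\mathbb E\operatorname{tr}(G(M)(M^+-M))\big)\le\log(1+x).$$
Thus $x\le16\log(1+x)+1$, which forces $x\le70$. □

## B PROOF OF THEOREM 2

*Proof.* Fix a unit vector $v$. By (2) and (5), the finite-difference error in $\delta(v)$ is at most $1$. By (D) and Chebyshev's inequality,
$$\mathbb P\big(|\delta(v)-\langle\mu,v\rangle|\le5\big)\ge1-\tfrac1{16}-\tfrac13>0.6.$$
By Hoeffding's inequality, a median of $\ell$ copies is within $5$ of $\langle\mu,v\rangle$ except with probability $e^{-\ell/50}$.

Consider an iteration with $\mathcal L(\theta)\le\mathcal L(\theta_0)$, so that $\|\nabla\mathcal L(\theta)\|\le\sqrt{2L\Delta}$. Call it *good* if all medians have error at most $5$ and, in case $\|\nabla\mathcal L(\theta)\|\ge\gamma$, some candidate satisfies the conclusion of Theorem 1. Given the past, it is good except with probability $2^{-\ell}+\ell e^{-\ell/50}$.

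If a good iteration takes a step, then $|\widehat\delta|\ge20$. By smoothness, the objective decreases by at least
$$\frac{\gamma_0^2}L\Big(\widehat\delta\langle\mu,v\rangle-\frac{\widehat\delta^2}2\Big)\ge\frac{\gamma_0^2}L\Big(\frac{\widehat\delta^2}2-5|\widehat\delta|\Big)\ge\frac{\gamma_0^2\widehat\delta^2}{4L}.$$
Take $C_1\ge25\cdot10^5$. If $\|\nabla\mathcal L(\theta)\|\ge\gamma$, then
$$|\widehat\delta|\ge10^{-5}\|\mu\|-5\ge0.8\cdot10^{-5}\|\mu\|\ge20.$$
A good iteration therefore either stops with $\|\nabla\mathcal L(\theta)\|<\gamma$, or decreases the objective by at least
$$c\max\{\gamma^2,\|\nabla\mathcal L(\theta)\|^2\}/L.\tag{18}$$

A run of good iterations thus stops within $CL\Delta/\gamma^2$ iterations. For large $C_0$, a union bound shows that all of them are good with probability at least $0.9$. Each iteration costs $\widetilde O(\mathcal C_m)$ passes, including the $O(\ell^2\lceil b/B\rceil)$ passes for the medians.

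Under the additional inequality, (18) multiplies the gap by at most $1-2c/\kappa$ at each step. A step also requires a gap of at least $c\gamma^2/L$. Hence there are $O(\kappa\ell)$ iterations. □

## C PROOF OF THEOREM 3

For the losses (6), $\|\nabla\mathcal L(\widehat\theta)\|$ is the distance from $\widehat\theta$ to the clean mean. We use the usual two-point argument. If two clean means are $2t$ apart and the transcripts are within total variation $1/3$, then on one of the two instances the error is at least $t$ with probability at least $1/3$.

*Proof of (a).* We use moment matching (see Wu & Yang, 2020). We work with clean covariance $I$ and multiply the data by $\tau/\sqrt d\le\sigma$ at the end. Set
$$k=\lceil\log_2(9TB)\rceil,\qquad H=\frac{\sqrt d}6,\qquad t=\frac{\alpha H}{4k},\qquad u=\frac{(1,\dots,1)}{\sqrt d}.$$

Bernstein's inequality states that a polynomial $p$ of degree at most $k$, bounded by $1$ on $[-H,H]$, satisfies $|p'(x)|\le k/\sqrt{H^2-x^2}$ for $|x|<H$. On polynomials of degree at most $k$, the functional $p\mapsto p(t)-p(-t)$ therefore has norm at most $4tk/H=\alpha$.

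By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\eta_+-\eta_-$ on $[-H,H]$ of total variation norm at most $\alpha$. It vanishes on constants, so $\eta_+$ and $\eta_-$ have a common mass $a\le\alpha/2$. Let
$$W_+\sim\frac{{\rm Dirac}(t)+\eta_-}{1+a},\qquad W_-\sim\frac{{\rm Dirac}(-t)+\eta_+}{1+a}.$$
These variables have the same first $k$ moments. Take $P_0^\pm=\mathcal N(\pm tu,I)$, and let $P^\pm$ be the law of $W_\pm u+\zeta$ for an independent standard Gaussian vector $\zeta$. Then $d_{\rm TV}(P^\pm,P_0^\pm)\le\alpha$.

Along a unit direction $v$, the observation is $\rho W_\pm$ plus standard Gaussian noise, where $\rho=\langle u,v\rangle$. Sign symmetry and Hoeffding's inequality give $\mathbb P(\rho^2>2k/d\mid\text{past})\le2e^{-k}$.

Relative to $\mathcal N(0,1)$, the two observation densities have orthonormal Hermite coefficients $\mathbb E(\rho W_\pm)^j/\sqrt{j!}$. Suppose $\rho^2\le2k/d$, so that $(\rho H)^2\le k/18$. By Cauchy–Schwarz, the total variation between the observations is at most
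$$\Big(\sum_{j>k}\frac{(\rho H)^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>k}(e/18)^j\Big)^{1/2}\le2^{-k}.$$

Couple the two runs so that they choose the same directions while their transcripts agree. They separate with probability at most $TB(2^{-k}+2e^{-k})\le1/3$. After rescaling, the two-point argument gives error at least $\alpha\tau/(24k)$. □

*Proof of (b).* Let $P_0^\pm$ be the point masses at $\pm2\gamma e_1$, and let $P^\pm=(1-\alpha)P_0^\pm+\alpha\mathcal N(0,H^2I)$. Reveal the entire mean vector of each of the at most $T$ batches.

Given that a batch contains $j\ge1$ poisoned samples, its two possible laws are Gaussians with covariance $jH^2I/B^2$ and means at most $4\gamma$ apart. Their total variation tends to zero as $H\to\infty$. The transcripts are therefore within $T(1-\alpha)^B+o(1)$ of each other, which is at most $1/3$ for large $H$. □

*Proof of (c).* This is a standard Gaussian posterior argument; compare Zhang et al. (2026, Lemmas 6.1 and 6.2). Let $t=10\gamma$. Draw the clean mean $\bar x\sim\mathcal N(0,t^2I/d)$, and let the samples be $x_i\sim\mathcal N(\bar x,\tau^2I/d)$.

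Let $\Pi_i$ be the projector onto the directions measured on sample $i$, and put $\Pi=\sum_i\Pi_i$. Orthogonalize these directions within each sample. Every nonredundant measurement is then a unit projection of $\bar x$, chosen from the past, plus fresh noise of variance $\tau^2/d$. The posterior of $\bar x$ is therefore Gaussian with precision
$$\frac d{t^2}I+\frac d{\tau^2}\Pi.$$

All directions lie in the span of the $T$ query points, so $\operatorname{rank}\Pi\le T$. Also $\operatorname{tr}\Pi\le TB$. Suppose that $T\le\frac d2\max\{1,\tau^2/(Bt^2)\}$, which holds for small $c$. Then at least $k=\lceil d/2\rceil$ eigenvalues of $\Pi$ are at most $\tau^2/t^2$. The corresponding posterior variances are at least $t^2/(2d)$.

Multiplying the maximal posterior density on this $k$-dimensional space by the volume of a ball gives
$$\mathbb P(\|\widehat\theta-\bar x\|\le\gamma)\le\Big(\frac{2ed\gamma^2}{kt^2}\Big)^{k/2}\le\Big(\frac{4e}{100}\Big)^{1/2}<\frac13.$$
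The event $\|\bar x\|^2\le1000\gamma^2$ has probability at least $0.9$. Hence some instance with initial gap at most $500\gamma^2$ has success probability below $1/2$. □
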